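# Two Predictors versus One in Rent/Buy Problems: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Operators who choose between renting and buying capacity often have two kinds of forecast: an estimate of how much to buy, and a short window of future demand. The main theorem of Maghakian et al. (2023) states that their algorithm RoBO-2, which uses both, Pareto-dominates RoBO-1, which uses only the first. We show that this is false as a statement about the algorithms, so it cannot be proved at full strength. We then give a short, self-contained proof of a corrected theorem. On every input, RoBO-2 costs at most as much as RoBO-1 plus a sharp multiple of the largest overestimate of demand. In particular, it is never worse when demand is not overestimated, and neither hypothesis of the original theorem is needed.

## 1. Introduction

A worst-case guarantee tells the operator of a system how much harm a bad forecast can do. When several forecasts are available, the operator also needs to know whether consulting one more is safe.

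Maghakian et al. (2023) study this question for rent/buy problems with capacity constraints. Their Theorem 4.5 asserts that, under two conditions on the prices and the window length, a second noisy predictor improves the trade-off between *consistency* (the competitive ratio with correct predictions) and *robustness* (the ratio with incorrect ones). Their argument derives formulas for each algorithm by describing its worst inputs, and then compares the formulas. We know of no other proof.

We compare the two runs directly. Both algorithms choose a threshold by minimizing a convex function of one variable. Raising the demand by at most $\delta$ raises the minimizer by an amount between $0$ and $\delta$. The comparison follows from this fact, without finding a worst input or computing a competitive ratio.

**Our Contributions.** We prove the corrected domination theorem in three short steps (Theorem 4.1). We derive valid consistency and robustness bounds (Theorem 4.2), and recover essentially the claimed gain from exact look-ahead when demands arrive in random order (Theorem 4.3). These results fall short of the original statement: worst-case domination is only weak, and it requires that demand is not overestimated. Both losses are unavoidable (Section 5). In particular, an arbitrarily small overestimate destroys domination even when both original hypotheses hold. No proof uses a result from earlier work.

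## 2. Background

The break-even structure of the problem, and the monotonicity of the online break-even point, are due to Adler et al. (2011). Scaling the purchase threshold by $\lambda$ or $1/\lambda$ according to a prediction is the ski rental rule of Purohit et al. (2018), who proved it $(1+\lambda)$-consistent and $(1+1/\lambda)$-robust.

Our tools also have precedents. Zhang et al. (2015) cut demand into horizontal layers to analyze peak pricing, and Lee et al. (2019) combined such layers with a trust parameter. Our proof of Theorem 4.2 is a continuous version of their method. Ordering minimizers by ordering derivatives is standard monotone comparative statics (Topkis, 1978). Padding an input with zeros to defeat look-ahead appears, for example, in Chen et al. (2015).

## 3. Rent/Buy with Constrained Resources

Demands $d(1),\dots,d(T)\ge0$ arrive online, and each must be split on arrival among resources of limited capacity. There are $n$ AVG resources, billed on average load at prices $0<c_1^{\mathcal N}\le\dots\le c_n^{\mathcal N}$. There are $m$ MAX resources, billed on peak load at prices $0<c_1^{\mathcal M}\le\dots\le c_m^{\mathcal M}$.

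The two groups have total capacities $D^{\mathcal N}$ and $D^{\mathcal M}$. All true and predicted demands lie in $[0,D^{\mathcal N}+D^{\mathcal M}]$. We write $C^*$ for the optimal offline cost, assume $d_{\max}=\max_t d(t)>0$, and set
$$\mu^-=c_n^{\mathcal N}/c_1^{\mathcal M},\qquad \mu^+=Tc_m^{\mathcal M}/c_1^{\mathcal N}.$$

### 3.1. Break-Even Structure in Marginal Prices

Stack the MAX resources from cheapest to most expensive, on intervals closed on the left. Let $p(s)$ be the price at level $s\ge0$, with $p(s)=\infty$ for $s\ge D^{\mathcal M}$.

Stack the AVG resources likewise, on intervals closed on the right. Let $a(x)$ be $1/T$ times the price at level $x$, with $a(x)=0$ for $x\le0$ and $a(x)=\infty$ for $x>D^{\mathcal N}$. Both $p$ and $a$ are nondecreasing. For a demand vector $u$, put
$$G_u(s)=\sum_{t=1}^T a(u(t)-s).$$

A schedule whose MAX peaks sum to $\beta$ must rent at least $(u(t)-\beta)^+$ in slot $t$. It therefore costs at least
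$$\int_0^\beta p(s)\,ds+\int_\beta^\infty G_u(s)\,ds. \tag{1}$$
Conversely, consider *serving at threshold $\beta$*: send $\min\{u(t),\beta\}$ to the MAX resources and the rest to the AVG resources, cheapest first. This costs at most (1). Hence the offline optimum is the minimum of (1). We fix a minimizer $\beta^*$ for $u=d$.

### 3.2. Break-Even Points with a Trust Parameter

Given a prediction $\hat\beta\in[0,D^{\mathcal M}]$ of $\beta^*$ and a trust parameter $\lambda\in(0,1]$, define
$$p_\lambda(s)=\begin{cases}\lambda p(s),& s<\hat\beta,\\ p(s)/\lambda,& s\ge\hat\beta.\end{cases}$$
Let $b(u)$ be the smallest minimizer of (1) with $p_\lambda$ in place of $p$.

This objective is convex on the interval where it is finite. Its right derivative $p_\lambda-G_u$ is nondecreasing and right-continuous. That expression equals $-\infty$ to the left of the interval and $+\infty$ from its right endpoint on. Consequently, for every $s\ge0$,
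$$b(u)\le s\iff G_u(s)\le p_\lambda(s). \tag{2}$$
All our results follow from (2).

## 4. Online Algorithms with Predictions

At time $t$, an input predictor supplies forecasts $\hat d_t(\tau)$ for $t<\tau\le\min\{t+w-1,T\}$, where $w\ge2$. Let $d_t^1=(d(1),\dots,d(t),0,\dots,0)$, and let $d_t^2$ be the same vector with these forecasts filled in.

> **Algorithm 1** RoBO-$i$, for $i\in\{1,2\}$ (Maghakian et al., 2023)
>
> In slot $t$, serve $d(t)$ at threshold $\beta_i(t)=\max_{\tau\le t}b(d_\tau^i)$.

As in the original analysis, the discount applies to MAX capacity below $\hat\beta$. The original leaves ties unspecified, and we take the smallest minimizer.

Write $C_i$ for the cost of RoBO-$i$. The prediction errors are
$$\epsilon_{\rm par}=\frac{|\hat\beta-\beta^*|}{d_{\max}},\qquad \epsilon_{\rm in}=\frac1{d_{\max}}\sum_{t,\tau}|\hat d_t(\tau)-d(\tau)|.$$

### 4.1. The Original Claim

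Theorem 4.5 of Maghakian et al. asserts that RoBO-2 Pareto-dominates RoBO-1 if (i) $\mu^-\approx\mu^+$ and (ii) $w\ge\mu^+$. At a minimum, this requires that each trust setting of RoBO-1 is matched, in both consistency and robustness, by some trust setting of RoBO-2. The claim is deduced from Table 1.

| Algorithm | Claimed consistency | Claimed robustness |
|---|---|---|
| RoBO-1 | $1+\lambda$ | $1+\lambda+\epsilon_{\rm par}(\min\{1/\lambda,\mu^-\}-\lambda)$ |
| RoBO-2 | $1+\lambda(1-w/T)$ | $1+\lambda(1-(w-\epsilon_{\rm in}\mu^-)/T)+\epsilon_{\rm par}(\min\{1/\lambda,\mu^+\}-\lambda)$ |

*Table 1.* The formulas in Lemmas B.1 and B.2 of Maghakian et al. (2023).

Comparing the formulas is immediate. If $\mu^-=\mu^+$, the first row exceeds the second by $\lambda w/T$ and $\lambda(w-\epsilon_{\rm in}\mu^+)/T$. Under (ii), both differences are nonnegative when $\epsilon_{\rm in}\le1$. However, Section 5 shows that three of the four entries are not valid bounds, so this calculation does not compare the algorithms.

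### 4.2. Comparison of the Two Algorithms

Let $\delta=\max_{t,\tau}(\hat d_t(\tau)-d(\tau))^+$ be the largest overestimate of demand.

**Theorem 4.1.** *For all prices, capacities, demands and predictions, and all $\lambda$ and $w$,*
$$C_2\le C_1+\big(c_m^{\mathcal M}-c_1^{\mathcal N}/T\big)^+\delta .$$
*In particular, $C_2\le C_1$ whenever no forecast overestimates demand.*

Appendix A.1 contains the proof. The case $\delta=0$ allows any error in $\hat\beta$ and underestimates of any size. For such forecasts, taking suprema over inputs shows that RoBO-2 is at least as consistent and as robust as RoBO-1 at every $\lambda$.

Two-sided noise can be handled if an upper bound on $\delta$ is known. Subtracting that bound from each forecast, and truncating at zero, gives $\delta=0$.

### 4.3. Consistency and Robustness

To obtain valid ratios, we weight the parameter error by the price of the misjudged capacity. Put
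$$\eta=\frac1{C^*}\left|\int_{\beta^*}^{\hat\beta}p(s)\,ds\right|,\qquad 
\kappa=\begin{cases}\min\{1/\lambda,\mu^-\}-\lambda,&\hat\beta\le\beta^*,\\ 1-\lambda^2,&\hat\beta>\beta^*.\end{cases}$$

**Theorem 4.2.** *On every input, $C_1/C^*\le R:=\min\{1+1/\lambda,\ 1+\lambda+\kappa\eta\}$.*

Appendix A.2 contains the proof. If $\mu^-\ge5/4$, the first value of $\kappa$ is at least the second. The first row of Table 1 then becomes correct once $\epsilon_{\rm par}$ is replaced by $\eta$. This covers $\mu^-=\mu^+$ with $T\ge2$, because $\mu^-\mu^+\ge T$.

To return to the original error measures, suppose that $c_1^{\mathcal N}/T\le c_1^{\mathcal M}$, so that one slot of rent costs no more than a purchase. Then (1) gives $C^*\ge d_{\max}c_1^{\mathcal N}/T$, and hence $\eta\le\mu^+\epsilon_{\rm par}$. Since $\delta\le\epsilon_{\rm in}d_{\max}$, the two theorems yield Table 2.

| Algorithm | Consistency | Robustness |
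|---|---|---|
| RoBO-1 | $1+\lambda$ | $R$ |
| RoBO-2, no overestimates | $1+\lambda$ | $R$ |
| RoBO-2, arbitrary forecasts | $1+\lambda$ | $R+(\mu^+-1)\epsilon_{\rm in}$ |

*Table 2.* Corrected guarantees. Only the last entry uses $c_1^{\mathcal N}/T\le c_1^{\mathcal M}$.

### 4.4. Look-Ahead in Random Order

A gain of about $w/T$ does appear if the adversary cannot choose the order of the demands.

**Theorem 4.3.** *Fix $\hat\beta$ and $T$ demands, and present the demands in uniformly random order. Suppose the windows are exact and $2\le w\le T$. Put $\theta=1-\frac{w-1}{T-1}$. Then $\mathbb E[C_2]\le(\theta+1/\lambda)C^*$. If $\hat\beta=\beta^*$, then $\mathbb E[C_2]\le(1+\theta\lambda)C^*$.*

Appendix A.3 contains the proof. These bounds are strictly smaller than $1+1/\lambda$ and $1+\lambda$, respectively.

## 5. Counterexamples and Discussion

Fix integers $k\ge3$ and $k\le w\le(k-1)^2$. Let $T=k^2-1$ and $B=\sqrt T$, so that $k-1<B<k$. Take one AVG resource of price $T$ and one MAX resource of price $B$, each of capacity $20$. A unit then costs $1$ per slot to rent and $B$ to buy, and
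$$\mu^-=\mu^+=B<w.$$
Thus (i) holds with equality, and (ii) holds as well. Put $\rho=1+(k-1)/B<2$.

### 5.1. Domination Fails under Overestimates

**Theorem 5.1.** *In this setting:*

*(a) RoBO-1 with $\lambda=1$ satisfies $C_1\le\rho C^*$ on every input.*

*(b) For all $\lambda,\epsilon\in(0,1]$, some input with $\epsilon_{\rm par}=1$ and $\epsilon_{\rm in}=\epsilon$ has $C_2>\rho C^*$.*

*(c) For all $\lambda\in(0,1]$, some input with $\epsilon_{\rm par}=1$ and $\epsilon_{\rm in}=k-1$ has $C_2=\sqrt T\,C^*$.*

Appendix A.4 contains the proof, which also shows that the constant in Theorem 4.1 is attained.

By (a) and (b), no trust setting of RoBO-2 is as robust as RoBO-1 with $\lambda=1$. This refutes the original claim whether robustness is measured at given error levels, within an error budget, or over all errors. Adding the assumption $\epsilon_{\rm in}\le\epsilon_{\rm par}\le1$ does not rescue it. By (c), the gap grows without bound when errors are unrestricted.

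### 5.2. Where the Original Formulas Fail

Write $x^r$ for $r$ consecutive slots of demand $x$, and pad all sequences with zeros to length $T$.

**A gap in demand defeats the window.** Take $\lambda=1$, exact predictions, and $d=(1^{k-1},0^{w-1},1)$. RoBO-2 rents $k-1$ times before the last demand becomes visible, and then buys. Since $C^*=B$, its ratio is
$$\rho>2-1/k>2-w/T.$$
This contradicts the second row of Table 1. It also contradicts Theorem 4.2 of Maghakian et al., because their algorithm inDBO is RoBO-2 with $\lambda=1$. Together with Theorems 4.1 and 5.1(a), it shows that both algorithms have worst-case ratio exactly $\rho$ when $\lambda=1$ and windows are exact. So domination need not be strict.

**A spike hides the parameter error.** Take $k=100$, $\lambda=1/10$, $\hat\beta=1$ and $d=(11,1^9)$. Then $\beta^*=0$, $C^*=20$ and $\epsilon_{\rm par}=1/11$, so Table 1 promises RoBO-1 a ratio of at most $2$. Since $9<\lambda B<10$, it buys one unit in slot $10$. Its ratio is $(19+B)/20>5.9$.

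## 6. Related Work

Lu et al. (2012) obtain a ratio of $2-\alpha$ for server provisioning when the window covers a fraction $\alpha$ of the break-even interval. There, rent accrues over an uninterrupted idle period, whereas here demand may pause and resume. Wang et al. (2013) add reliable short-term forecasts to a break-even rule for reserving cloud instances.

Limits on the worst-case value of finite windows are known for online convex optimization (Chen et al., 2015) and data center right-sizing (Albers & Quedenfeld, 2018). Christou et al. (2026) study the contrast between adversarial and stochastic inputs for look-ahead in online batching.

## 7. Conclusion

The comparison between RoBO-1 and RoBO-2 reduces to the monotonicity and Lipschitz continuity of one threshold. Forecasts that do not overestimate demand only bring forward purchases that RoBO-1 would make anyway. Overestimates can cause additional purchases. Theorem 4.1 bounds their cost sharply, and the hypotheses of the original theorem do not offset it.

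## A. Proofs

Throughout, $b=b(d)$ and $G=G_d$.

### A.1. Proof of Theorem 4.1

**Theorem 4.1.** *On every input, $C_2\le C_1+(c_m^{\mathcal M}-c_1^{\mathcal N}/T)^+\delta$.*

*Proof. Thresholds.* Suppose $u\le v+\gamma$ coordinatewise, with $\gamma\ge0$. At $s=b(v)$,
$$G_u(s+\gamma)\le G_v(s)\le p_\lambda(s)\le p_\lambda(s+\gamma),$$
so (2) gives $b(u)\le b(v)+\gamma$. Taking $\gamma=0$ shows that $\beta_1(t)=b(d_t^1)$, which rises to $b$. Since $d_t^1\le d_t^2\le d+\delta$, we also obtain
$$\beta_1(t)\le\beta_2(t)\le b+\delta\qquad\text{for all }t. \tag{3}$$

*The peak of RoBO-1.* Fix $s<b$, and consider the first slot $t$ with $\beta_1(t)>s$. By (2), the sum $\sum_{\tau\le t}a(d(\tau)-s)$ first exceeds $p_\lambda(s)$ in this slot. Its last term is therefore positive, so $d(t)>s$, and the MAX load exceeds $s$. Hence the peak MAX load of RoBO-1 is exactly $b$.

*Costs.* By (3), RoBO-2 rents no more than RoBO-1 in any slot. If its peak MAX load is at most $b$, then $C_2\le C_1$. Otherwise that peak is $b+x$ with $0<x\le\delta$, which adds at most $c_m^{\mathcal M}x$ to the MAX bill. In a slot attaining the peak, RoBO-2 rents at least $x$ less than RoBO-1, which saves at least $c_1^{\mathcal N}x/T$. ∎

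### A.2. Proof of Theorem 4.2

**Theorem 4.2.** *On every input, $C_1/C^*\le\min\{1+1/\lambda,\ 1+\lambda+\kappa\eta\}$.*

*Proof.* We write both costs as integrals over levels $s\ge0$. By (1), the optimum pays $p(s)$ at levels below $\beta^*$ and $G(s)$ at the others. RoBO-1 pays $p(s)$ at levels below $b$, and at every level it pays the rent
$$L(s)=\sum_{t:\ \beta_1(t)\le s}a(d(t)-s).$$
The slots in this sum form a prefix, so (2) gives $L\le p_\lambda$. Each term is finite by feasibility, so also $L\le c_n^{\mathcal N}\le\mu^-p$. There are three cases.

1. If $s<\beta^*$, the optimum pays $p$. RoBO-1 pays at most $(1+\lambda)p$ when $s<\hat\beta$, and at most $(1+\min\{1/\lambda,\mu^-\})p$ otherwise.
2. If $s\ge\max\{\beta^*,b\}$, both pay $G$.
3. If $\beta^*\le s<b$, the optimum pays $G$. By (2) and the optimality of $\beta^*$, we have $p_\lambda<G\le p$. This forces $s<\hat\beta$ and $\lambda p<G$. RoBO-1 therefore pays at most
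$$(1+\lambda)p\le\min\{(1+1/\lambda)G,\ (1+\lambda)G+(1-\lambda^2)p\}.$$

At every level, RoBO-1 pays at most $1+1/\lambda$ times what the optimum pays. It also pays at most $1+\lambda$ times that amount, plus $\kappa p(s)$ if $s$ lies between $\hat\beta$ and $\beta^*$. Integrating gives both bounds. ∎

### A.3. Proof of Theorem 4.3

**Theorem 4.3.** *In random order with exact windows, $\mathbb E[C_2]\le(\theta+1/\lambda)C^*$. If $\hat\beta=\beta^*$, then $\mathbb E[C_2]\le(1+\theta\lambda)C^*$.*

*Proof.* The quantities $G$, $b$, $\beta^*$ and $C^*$ do not depend on the order. Exact windows give $\beta_2(t)=\beta_1(\min\{t+w-1,T\})\le b$. At a level $s\ge b$, RoBO-2 thus pays $G\le p_\lambda$.

For $s<b$, let $\tau$ be the first slot with $\beta_1(\tau)>s$. RoBO-1 pays rent at this level in the first $\tau-1$ slots, for a total of at most $p_\lambda$. RoBO-2 pays it only in the first $(\tau-w)^+\le\theta(\tau-1)$ slots. By (2), permuting the first $\tau-1$ demands leaves $\tau$ unchanged, so these demands are exchangeable given $\tau$. Hence RoBO-2 pays at most $p+\theta p_\lambda$ in expectation.

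Now use the three cases of Appendix A.2. The ratios to the optimal payment are at most $\max\{1/\lambda,1+\theta/\lambda\}$, $1$ and $(1+\theta\lambda)/\lambda$, respectively. Each is at most $\theta+1/\lambda$. If $\hat\beta=\beta^*$, case 3 is empty and $p_\lambda=\lambda p$ in case 1, so every ratio is at most $1+\theta\lambda$. ∎

### A.4. Proof of Theorem 5.1

**Theorem 5.1.** *In the setting of Section 5, (a) RoBO-1 with $\lambda=1$ is $\rho$-competitive. For every $\lambda$, RoBO-2 has (b) ratio above $\rho$ on an input with $(\epsilon_{\rm par},\epsilon_{\rm in})=(1,\epsilon)$, for any $\epsilon\in(0,1]$, and (c) ratio $\sqrt T$ on an input with errors $(1,k-1)$.*

*Proof.* (a) With $\lambda=1$, the threshold $b$ is optimal. At a level $s<b$, the rent $L(s)$ is an integer not exceeding $B$. So RoBO-1 pays at most $B+k-1=\rho B$ where the optimum pays $B$. At all other levels the payments agree.

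For (b) and (c), all demands and forecasts lie in $[0,1]$, with $d_{\max}=1$. We set $\hat\beta=\beta^*+1$, so that $\epsilon_{\rm par}=1$. Here $G_u(s)$ counts the entries of $u$ above $s$. Thus $\beta^*$ is the $k$-th largest demand, and by (2), $b(u)$ is the $j$-th largest entry of $u$, where
$$j=\lfloor\lambda B\rfloor+1\le k.$$

(b) Put $\rho'=1+(B-1)/(k-1)$. Then $\rho'>\rho$, because $B(B-1)-(k-1)^2=2k-2-B>0$.

In both inputs below, exactly one forecast is wrong. In the last slot of demand $1$, the forecast for the next slot is too high by $\epsilon$. Thus $\epsilon_{\rm in}=\delta=\epsilon$.

*Case $j<k$.* Take $d=(1^{j-1},0^{w-1},1)$. RoBO-2 rents the first $j-1$ demands and buys for the last, while $C^*=j$. Its ratio is $1+(B-1)/j\ge\rho'>\rho$.

*Case $j=k$.* Put $h=1-\epsilon$ and take
$$d=(h^{k-1},\ 0^{w-1},\ 1^{k-1},\ h).$$
This fits in the horizon because $2k+w-2\le T$. We have $\beta^*=h$ and $C^*=hB+\epsilon(k-1)$.

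During the first block, the window shows only further slots of that block and zeros, so the threshold is $0$. During the first $k-2$ slots of demand $1$, the threshold is $h$. In the last such slot, the wrong forecast supplies a $k$-th entry equal to $1$, and the threshold becomes $1$. Therefore
$$C_2=(k-1)h+(k-2)\epsilon+B=\rho\,hB+\rho'\epsilon(k-1)>\rho C^*.$$

(c) Take $d=(1,0,\dots,0)$. At time $1$, forecast demand $1$ in slots $2,\dots,k$, and let all other forecasts be exact. RoBO-2 buys at once and pays $B=\sqrt T$, while $C^*=1$. ∎

**Sharpness of Theorem 4.1.** On the input for the case $j=k$, RoBO-1 with the same $\lambda$ pays $C_1=(k-1)h+(k-1)\epsilon+hB$. Hence
$$C_2-C_1=(B-1)\epsilon=(c_m^{\mathcal M}-c_1^{\mathcal N}/T)\,\delta.$$

**Other conventions.** Discounting the whole MAX resource, rather than its part below $\hat\beta$, changes none of these runs. Ties occur only when $\lambda B$ is an integer. Taking the largest minimizer instead replaces $j$ by $\lceil\lambda B\rceil$ and leaves the proof unchanged.
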